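\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Eoff}{\mathcal E_{\mathrm{off}}}
\newcommand{\Eon}{\mathcal E_{\mathrm{on}}}
\newcommand{\Zf}{\mathcal Z_{\mathrm f}}
\newcommand{\Jf}{J_{\mathrm f}}
\newcommand{\nud}{\nu_{\mathrm d}}
\newcommand{\Xf}{\mathcal X_L^{\mathrm{feas}}}
\newcommand{\hXf}{\hat{\mathcal X}_L^{\mathrm{feas}}}

\begin{document}
\title{A Short Proof of the Closed-Loop Guarantees of Tube-Based
Robust Data-Driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantees that Wang and Angeli
obtained for simplex-constrained data-driven predictive control of a
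linear time-invariant (LTI) system with bounded measurement noise.
We work under their design conditions: a certified model set and
feedback gain, invariant error and terminal sets, tail coverage of the
data, and initial feasibility. Recursive feasibility and constraint
satisfaction follow from convexity and one error identity. Practical
input-to-state stability follows from one quadratic inequality for the
measured state, with no use of optimality or of the value function.
The resulting estimate implies the original one with its explicit
constants. Its residual term is smaller and involves neither the
horizon nor the radius of the error tube. All three guarantees hold
for every choice of feasible solutions.
\end{abstract}

\section{Introduction}
Data-driven predictive control computes constrained inputs from
recorded trajectories of an unknown plant. It rests on the fundamental
lemma of Willems \emph{et al.}~\cite{Willems}, which allows Hankel
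matrices of data to serve as a predictor~\cite{Coulson}. When the data
are noisy, the prediction error depends on the decision variables, and
closed-loop guarantees become harder to obtain. They are commonly
derived by comparing optimal costs at successive
times~\cite{Berberich,Yang}.

Wang and Angeli~\cite{WA} confine the Hankel coefficients to the unit
simplex and combine the resulting predictor with the tube method
of~\cite{Mayne}. With offline ingredients from~\cite{WArpi}, their
tube-based robust data-driven predictive control (TRDDPC) scheme is
recursively feasible, satisfies the constraints, and has the property
of practical input-to-state stability (ISS) with explicit
constants~\cite[Theorems~1--3]{WA}. Their tightening analysis relates
five state sequences over the horizon. Their stability proof sums a
one-step cost estimate along the prediction, bounds the optimal value
from both sides, compares it with the cost of a shifted candidate, and
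finally passes from the nominal state to the true state. The scheme
has since been extended to parameter-varying plants~\cite{WAlpv},
which we do not treat. We know of no other proof of the LTI result.

In this paper, we prove the three theorems under the same hypotheses
and with the same constants, without invoking any result
of~\cite{WA} or~\cite{WArpi}. A single identity replaces the auxiliary
state sequences, and the value function is not needed at all. The
terminal cost, evaluated at the measured state, is already a practical
ISS-Lyapunov function for the closed loop. If its decay rate is taken
to be $\lambda_{\min}(Q)/\lambda_{\min}(P_L)$, where $Q$ and $P_L$ are
the state and terminal weights, then $\lambda_{\min}(P_L)$ cancels from
the residual term. What remains is at most one of the terms in the
bound of~\cite{WA}.

The tools are known. Our feasibility proof is the coefficient shift
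of~\cite{WA} written without matrices; convex combinations of stored
trajectories are propagated in the same way in~\cite{Rosolia}.
Regarding a predictive controller as a stable linear loop driven by an
input perturbation is the viewpoint of Chisci, Rossiter, and
Zappa~\cite{Chisci}, and quadratic ISS-Lyapunov functions for such
loops are standard~\cite{Jiang}. Stability without optimality was
studied in~\cite{Scokaert}, where a cost decrease is imposed instead.
The closest precedent is in~\cite[Remark~5 and Appendix~B]{WA}, where
the linear loop is used to derive a separate bound with different
constants. Our contribution is to show that this loop yields the main
stability theorem itself, in a stronger form.

Section~\ref{sec:prelim} describes the plant, the data, and the
predictor. Section~\ref{sec:main} states the controller and proves the
three guarantees. Section~\ref{sec:io} transfers them to input--output
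data, and Section~\ref{sec:conclusion} concludes. The Appendix matches
our hypotheses with those of~\cite{WA}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix
norm, $\co$ for the convex hull, and $\mathbb N_{a:b}$ for the integers
from $a$ to $b$. The Minkowski sum is $\oplus$, and
$\mathcal S\ominus\mathcal T:=\{s\mid s+\mathcal T\subseteq\mathcal S\}$.
For a set $\mathcal M$ of matrices,
$\mathcal M\mathcal S:=\{Ns\mid N\in\mathcal M,\ s\in\mathcal S\}$.
Polytopes are compact and convex.

\subsection{Problem Setup}
The plant and its measurement are
\begin{equation}\label{eq:plant}
x_{k+1}=A^\ast x_k+B^\ast u_k,\qquad \hat x_k=x_k+w_k,
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $(A^\ast,B^\ast)$
unknown. The state and input are to be kept in given convex polyhedra
$\mathcal X$ and $\mathcal U$.

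\subsection{Available Data}
\begin{assumption}\label{as:data}
A trajectory $(u_i^d,\hat x_i^d)_{i=0}^{T-1}$ of~\eqref{eq:plant} has
been recorded, and the horizon satisfies $1\le L<T$. Both the offline
and the online noise take values in a polytope $\mathcal W$.
\end{assumption}

\begin{assumption}\label{as:model}
The offline design supplies a polytope $\mathcal I$ of matrix pairs
containing $(A^\ast,B^\ast)$, a number $\gamma^\ast\ge0$, and a
polytope $\mathcal W_A$ such that
\[
A\mathcal W\subseteq\mathcal W_A\subseteq-\gamma^\ast\mathcal W,
\qquad\forall\,(A,B)\in\mathcal I.
\]
\end{assumption}

Fix a feedback gain $K$ and set
\[
\begin{aligned}
F&:=A^\ast+B^\ast K,&\Eoff&:=\mathcal W\oplus(-\mathcal W_A),\\
v_i^d&:=u_i^d-K\hat x_i^d,&\nud&:=\max_{0\le i<T}\|v_i^d\|.
\end{aligned}
\]
With $\epsilon:=\max_{w\in\mathcal W}\|w\|$, every element of $\Eoff$
has norm at most $(1+\gamma^\ast)\epsilon$. Substituting
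$x_k=\hat x_k-w_k$ and $u_k=K\hat x_k+v_k$ in~\eqref{eq:plant} gives,
for offline and online trajectories alike,
\begin{equation}\label{eq:measured}
\hat x_{k+1}=F\hat x_k+B^\ast v_k
+\underbrace{w_{k+1}-A^\ast w_k}_{\in\,\Eoff}.
\end{equation}

\subsection{Data-Driven Representation}
For $j\in\mathbb N_{0:T-L-1}$, the $j$th data window is
$\pi^j:=(\hat x^d_{j+\ell},v^d_{j+\ell})_{\ell=0}^{L}$.

\begin{definition}
A \emph{plan} is an element $\pi=(z_\ell,v_\ell)_{\ell=0}^{L}$ of
$\mathcal H:=\co\{\pi^0,\ldots,\pi^{T-L-1}\}$.
\end{definition}

The windows are the columns of the Hankel matrix used in~\cite{WA}.
Hence the plans $\pi=\sum_jg_j\pi^j$, with $g\ge0$ and $\sum_jg_j=1$,
are exactly the predictions allowed there.

\begin{lemma}\label{lem:plan}
Under Assumptions~\ref{as:data} and~\ref{as:model}, every plan
satisfies $\|v_0\|\le\nud$ and
\[
z_{\ell+1}-Fz_\ell-B^\ast v_\ell\in\Eoff,
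\qquad\ell\in\mathbb N_{0:L-1}.
\]
\end{lemma}
\begin{proof}
These conditions are convex in $\pi$. They hold for each window by the
definition of $\nud$ and by~\eqref{eq:measured}.
\end{proof}

\section{Tube-Based Robust Data-Driven Predictive Control}
\label{sec:main}
We state the scheme first and then introduce each design condition at
the point where it is used.

\subsection{Control Scheme}
Let $\mathcal E$, $\mathcal Z$, $\hat{\mathcal U}$, and $\Zf$ be the
sets specified below. A plan is \emph{feasible at} $\hat x$ if
\begin{subequations}\label{eq:feas}
\begin{align}
z_0-\hat x&\in\mathcal E,\label{eq:init}\\
z_\ell&\in\mathcal Z,&&\ell\in\mathbb N_{1:L},\label{eq:state}\\
Kz_\ell+v_\ell&\in\hat{\mathcal U},&&\ell\in\mathbb N_{0:L-1},
\label{eq:input}\\
z_L&\in\Zf.\label{eq:term}
\end{align}
\end{subequations}
Let $\hXf$ be the set of $\hat x$ at which a feasible plan exists, and
let $\Xf:=\hXf\ominus\mathcal W$. We consider any controller that, at
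time $k$, selects a plan feasible at $\hat x_k$ and applies
\begin{equation}\label{eq:law}
u_k=K\hat x_k+v_0,
\end{equation}
where $v_0$ belongs to the selected plan. TRDDPC is the special case
in which the plan minimizes
\[
\sum_{\ell=0}^{L-1}\bigl[z_\ell^\top Qz_\ell
+(Kz_\ell+v_\ell)^\top R(Kz_\ell+v_\ell)\bigr]+\Jf(z_L),
\]
with $\Jf(z):=z^\top P_Lz$ and $Q,R,P_L\succ0$. The feasible plans form
a compact set, so a minimizer exists whenever $\hat x_k\in\hXf$.

\subsection{Constraint Tightening}
Let $\mathcal A_K:=\{A+BK\mid(A,B)\in\mathcal I\}$, so that
$F\in\mathcal A_K$. The error set is robust positively invariant in the
following sense.

\begin{assumption}\label{as:tube}
$\mathcal E$ is a polytope with
\[
\mathcal A_K\mathcal E\oplus\Eoff\oplus\mathcal W_A\oplus(-\mathcal W)
\subseteq\mathcal E.
\]
\end{assumption}

With $\Eon:=\co(\mathcal A_K\mathcal E)$, the tightened sets are
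\begin{equation}\label{eq:tight}
\begin{aligned}
\mathcal Z&:=\mathcal X\ominus
\bigl(-(\Eon\oplus\Eoff\oplus\mathcal W_A)\bigr),\\
\hat{\mathcal U}&:=\mathcal U\ominus(-K\mathcal E).
\end{aligned}
\end{equation}
Suppose that~\eqref{eq:law} is applied with a plan feasible at
$\hat x_k$. Then $e:=z_0-\hat x_k\in\mathcal E$, and
Lemma~\ref{lem:plan} gives $z_1=Fz_0+B^\ast v_0+r$ with $r\in\Eoff$.
Subtracting~\eqref{eq:measured} and adding $w_{k+1}$ to both sides
yields
\begin{equation}\label{eq:error}
z_1-x_{k+1}=Fe+r+A^\ast w_k
\in\mathcal A_K\mathcal E\oplus\Eoff\oplus\mathcal W_A.
\end{equation}
No other error relation is needed.

\subsection{Recursive Feasibility}
Let $\mathcal B:=\{B\mid(A,B)\in\mathcal I\}$. The terminal and
tail-coverage conditions are as follows.

\begin{assumption}\label{as:terminal}
There are polytopes $\mathcal V$ and $\Zf\subseteq\mathcal Z$ such that
$v_i^d\in\mathcal V$ for $i\in\mathbb N_{L:T-1}$ and
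\[
K\Zf\oplus\mathcal V\subseteq\hat{\mathcal U},\qquad
\mathcal A_K\Zf\oplus\mathcal B\mathcal V\oplus\Eoff\subseteq\Zf.
\]
\end{assumption}

\begin{assumption}\label{as:tail}
Some plan, denoted by $\pi^{T-L}$, has the last $L$ samples
$(\hat x_i^d,v_i^d)_{i=T-L}^{T-1}$ as its first $L$ entries.
\end{assumption}

\begin{theorem}\label{thm:feas}
Let Assumptions~\ref{as:data}--\ref{as:tail} hold. If
$\hat x_k\in\hXf$ and~\eqref{eq:law} is applied with any plan feasible
at $\hat x_k$, then $\hat x_{k+1}\in\hXf$. Thus $\hat x_0\in\hXf$
implies $\hat x_k\in\hXf$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Write the selected plan as $\pi=\sum_{j=0}^{T-L-1}g_j\pi^j$ with convex
weights $g_j$, and put
\[
\pi^+:=\sum_{j=0}^{T-L-1}g_j\pi^{j+1}\in\mathcal H.
\]
The first $L$ entries of $\pi^{j+1}$ are the last $L$ entries of
$\pi^j$, so
$(z_\ell^+,v_\ell^+)=(z_{\ell+1},v_{\ell+1})$ for $\ell<L$.
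We check~\eqref{eq:feas} for $\pi^+$ at $\hat x_{k+1}$.

By~\eqref{eq:error} and Assumption~\ref{as:tube},
\[
z_0^+-\hat x_{k+1}=(z_1-x_{k+1})-w_{k+1}\in\mathcal E.
\]
Next, $z_L\in\Zf$, and $v_L\in\mathcal V$ because it is a convex
combination of $v_L^d,\ldots,v_{T-1}^d$.
Assumption~\ref{as:terminal} and Lemma~\ref{lem:plan}, applied to
$\pi^+$, therefore give
\[
\begin{aligned}
&Kz_{L-1}^++v_{L-1}^+=Kz_L+v_L\in\hat{\mathcal U},\\
&z_L^+\in Fz_L+B^\ast v_L+\Eoff\subseteq\Zf\subseteq\mathcal Z.
\end{aligned}
\]
The remaining constraints are inherited from $\pi$.
\end{proof}

\subsection{Closed-Loop Constraint Satisfaction}
\begin{theorem}\label{thm:constraints}
Let Assumptions~\ref{as:data}--\ref{as:tail} hold and let $x_0\in\Xf$.
Under~\eqref{eq:law}, with any choice of feasible plans,
$u_k\in\mathcal U$ and $x_{k+1}\in\mathcal X$ for all $k\ge0$.
\end{theorem}

\begin{proof}
Since $\hat x_0\in\hXf$, Theorem~\ref{thm:feas} provides a feasible plan
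at every time. By~\eqref{eq:input} and~\eqref{eq:tight},
$u_k=(Kz_0+v_0)-Ke\in\mathcal U$. By~\eqref{eq:state},
\eqref{eq:tight}, and~\eqref{eq:error},
$x_{k+1}=z_1-(Fe+r+A^\ast w_k)\in\mathcal X$.
\end{proof}

\subsection{Practical Input-to-State Stability}
The gain and the terminal weight are chosen as in~\cite{WA}. Let
$S:=Q+K^\top RK$.

\begin{assumption}\label{as:gain}
There are $P\succ0$ and $\beta>0$ such that
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
P-\beta I&(A+BK)P\\
P(A+BK)^\top&P
\end{bmatrix}\succeq0
\end{equation}
at every vertex $(A,B)$ of $\mathcal I$. Moreover, $P_L=c_pP^{-1}$,
where
\[
c_p>\lambda^{-1}\lambda_{\max}(P^{1/2}SP^{1/2}),\qquad
\lambda:=\beta/\lambda_{\max}(P).
\]
\end{assumption}

Then $0<\lambda\le1$, because $P\succeq\beta I$, and the choice of $c_p$
means that $\lambda P_L\succ S$. Let $\bar F$ and $\bar B$ be upper
bounds for $\|A+BK\|$ and $\|B\|$ on $\mathcal I$. The constants
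of~\cite[Section~III-E and Appendix~B]{WA} are
\[
\begin{aligned}
p&:=\lambda_{\max}(P_L),\quad q:=\lambda_{\min}(Q),\quad
M:=\sqrt{p/q},\\
\kappa&:=\lambda_{\min}(P_L^{-1/2}QP_L^{-1/2}),\quad\sigma:=1-\kappa,\\
d&:=\lambda_{\min}(\lambda P_L-S)>0,\quad
a_\delta:=p+2p^2\bar F^2/d,\\
a_v&:=\lambda_{\max}(R)+2\|K^\top R\|^2/d,\\
c(\nu)&:=2a_\delta\bigl((1+\gamma^\ast)^2\epsilon^2+\bar B^2\nu^2\bigr)
+a_v\nu^2.
\end{aligned}
\]
Finally, let $\eta_k:=\max_{0\le i\le k}\|w_i\|$.

\begin{theorem}\label{thm:iss}
Let Assumptions~\ref{as:data}--\ref{as:gain} hold and let $x_0\in\Xf$.
Then $0<\sigma<1$, and under~\eqref{eq:law}, with any choice of
feasible plans,
\begin{equation}\label{eq:iss}
\|x_k\|\le M\sigma^{k/2}\|x_0\|+(1+M)\eta_k+\sqrt{c(\nud)/q}
\end{equation}
for all $k\ge0$. Furthermore,
\begin{equation}\label{eq:ultimate}
\limsup_{k\to\infty}\|x_k\|\le\epsilon+\sqrt{c(\nud)/q}.
\end{equation}
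\end{theorem}

\begin{proof}
\textbf{(i) Decay rate.}
Inequality~\eqref{eq:lmi} is affine in $(A,B)$, so it holds at the true
pair. Its Schur complement gives
$FPF^\top\preceq P-\beta I\preceq(1-\lambda)P$. This says that
$\|P^{-1/2}FP^{1/2}\|^2\le1-\lambda$, or equivalently
$\Jf(Fx)\le(1-\lambda)\Jf(x)$ for all $x$.

Put $\underline p:=\lambda_{\min}(P_L)$ and $\alpha:=q/\underline p$.
Taking smallest eigenvalues in $\kappa P_L\preceq Q$ and
$Q+dI\preceq\lambda P_L$ gives
\begin{equation}\label{eq:rate}
0<\kappa\le\alpha\le\lambda-d/\underline p<1.
\end{equation}

\textbf{(ii) One step.}
By Theorem~\ref{thm:feas}, the closed loop is defined for all $k$.
By~\eqref{eq:measured} and Lemma~\ref{lem:plan}, it satisfies
\[
\hat x_{k+1}=F\hat x_k+\delta_k,\qquad
\|\delta_k\|\le\bar B\nud+(1+\gamma^\ast)\epsilon,
\]
and hence $a_\delta\|\delta_k\|^2\le c(\nud)$. Using
$2st\le ds^2+t^2/d$ and then~\eqref{eq:rate}, we obtain
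\[
\begin{aligned}
\Jf(\hat x_{k+1})
&\le(1-\lambda)\Jf(\hat x_k)+2p\bar F\|\hat x_k\|\|\delta_k\|
+p\|\delta_k\|^2\\
&\le(1-\lambda)\Jf(\hat x_k)+d\|\hat x_k\|^2+a_\delta\|\delta_k\|^2\\
&\le(1-\alpha)\Jf(\hat x_k)+c(\nud).
\end{aligned}
\]

\textbf{(iii) Iteration.}
Since $0<1-\alpha\le\sigma$, a geometric sum gives
\[
\underline p\,\|\hat x_k\|^2\le\Jf(\hat x_k)
\le p\,\sigma^k\|\hat x_0\|^2+c(\nud)/\alpha.
\]
Divide by $\underline p$, use $\alpha\underline p=q\le\underline p$, and
take square roots:
\[
\|\hat x_k\|\le M\sigma^{k/2}\|\hat x_0\|+\sqrt{c(\nud)/q}.
\]
Both claims follow from $\|x_k\|\le\|\hat x_k\|+\|w_k\|$ and
$\|\hat x_0\|\le\|x_0\|+\|w_0\|$.
\end{proof}

To compare with the original statement, let
\[
\begin{gathered}
r_{\mathcal E}:=\max_{e\in\mathcal E}\|e\|,\qquad
\nu_{\mathrm f}:=\max_{L\le i<T}\|v_i^d\|,\\
\varrho:=\sqrt{\bigl(Lc(\nud)+c(\nu_{\mathrm f})/\kappa\bigr)/q}.
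\end{gathered}
\]

\begin{corollary}[Theorem~3 of~\cite{WA}]\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:iss}, the TRDDPC closed loop
satisfies
\[
\|x_k\|\le M\sigma^{k/2}\|x_0\|+(1+M)(\eta_k+r_{\mathcal E})+\varrho
\]
for all $k\ge0$, and
$\limsup_{k\to\infty}\|x_k\|\le\epsilon+r_{\mathcal E}+\varrho$.
\end{corollary}

\begin{proof}
Since $L\ge1$, we have $\sqrt{c(\nud)/q}\le\varrho/\sqrt L\le\varrho$.
Apply~\eqref{eq:iss} and~\eqref{eq:ultimate}.
\end{proof}

\begin{remark}
Remark~2 of~\cite{WA} notes that adding a penalty $\lambda_g\|g\|^2$ to
the cost would call for a new value-function analysis.
Theorems~\ref{thm:feas}--\ref{thm:iss} cover this case as they stand.
They also cover economic costs and solvers that stop at any feasible
point. For the same reason, they say nothing about the performance
gained by optimizing.
\end{remark}

\begin{remark}
The separate linear estimate in~\cite[Appendix~B]{WA} decays at the
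rate $\sqrt{1-\lambda/2}$. This is slower than $\sqrt\sigma$ when
$\kappa>\lambda/2$, so that estimate does not directly give
Corollary~\ref{cor:original}. We claim no ordering between its residual
term and ours.
\end{remark}

\section{Input--Output Implementation}\label{sec:io}
Consider a single-input single-output LTI plant of order $n$, with
output constraint $y_k\in\mathcal Y$ and output noise in
$\mathcal W_y$. By the Cayley--Hamilton theorem, the vector $\xi_k$ of
the $n$ inputs and $n$ outputs preceding time $k$ obeys a recursion
$\xi_{k+1}=A_\xi\xi_k+B_\xi u_k$. It is measured with an error
$w_k^\xi\in\{0\}\times\mathcal W_y^n$.

\begin{corollary}\label{cor:io}
Suppose that Assumptions~\ref{as:data}--\ref{as:gain} hold for this
recursion, with $\mathcal X=\mathcal U^n\times\mathcal Y^n$ and a
polytope $\mathcal W\supseteq\{0\}\times\mathcal W_y^n$. If
$\xi_0\in\Xf$, then, for any choice of feasible plans, a feasible plan
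exists at every $k\ge0$, the constraints $u_k\in\mathcal U$ and
$y_k\in\mathcal Y$ hold, and~\eqref{eq:iss} holds with $(\xi,w^\xi)$ in
place of $(x,w)$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:feas}--\ref{thm:iss}, and note that $y_k$ is a
component of $\xi_{k+1}\in\mathcal X$.
\end{proof}

We never required $\mathcal W$ to have an interior point. The
full-dimensional and the exact noise sets of~\cite[Corollary~1]{WA}
therefore need no separate arguments.

\section{Conclusion}\label{sec:conclusion}
Under the design conditions of~\cite{WA}, the three guarantees of
TRDDPC follow from the measured-state recursion~\eqref{eq:measured} and
the convexity of the set of plans. The proof uses only feasibility. It
removes the tube radius, the horizon factor, and the terminal-deviation
term from the stability estimate. It relies on the input deviations
being confined to the convex hull of the recorded ones. Whether
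optimality gives a smaller ultimate bound is not addressed here.

\appendix[Correspondence of the Hypotheses]
We check that the setting of~\cite{WA} satisfies our assumptions, so
that Theorems~\ref{thm:feas} and~\ref{thm:constraints} and
Corollary~\ref{cor:original} contain its Theorems~1--3.

Assumption~\ref{as:data} is part of~\cite[Assumptions~1 and~2]{WA}.
For Assumption~\ref{as:model}, a standing hypothesis of~\cite{WA} is
that the offline certification has succeeded. That is,
$-A\mathcal W\subseteq\gamma^\ast\mathcal W$ holds for $A=A^\ast$ and on
the polyhedron $\mathcal I$ of all pairs $(A,B)$ with
\[
\hat x^d_{i+1}-A\hat x^d_i-Bu^d_i\in(1+\gamma^\ast)\mathcal W,
\qquad i\in\mathbb N_{0:T-2}.
\]
The true pair lies in $\mathcal I$, since its residuals are
$w^d_{i+1}-A^\ast w^d_i\in\mathcal W\oplus\gamma^\ast\mathcal W
=(1+\gamma^\ast)\mathcal W$. The matrix $Z$ with columns
$\operatorname{col}(\hat x_i^d,u_i^d)$, $i\in\mathbb N_{0:T-2}$, has full
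row rank by~\cite[Assumption~3]{WA}, and $[A\ B]Z$ is bounded on
$\mathcal I$. Hence $\mathcal I$ is a polytope. The inclusions for
$\mathcal W_A$ are~\cite[(37)]{WA}.

Assumption~\ref{as:tube} is~\cite[(46) and~(49)]{WA}. The
sets~\eqref{eq:tight} are those of~\cite[(54) and~(55)]{WA}, because
$(\mathcal X\ominus\mathcal S)\ominus\mathcal T
=\mathcal X\ominus(\mathcal S\oplus\mathcal T)$.
Assumption~\ref{as:terminal} is contained
in~\cite[Assumptions~5 and~6]{WA}. Assumption~\ref{as:tail}
is~\cite[Assumption~7]{WA} after the linear change of coordinates
$(\hat x,u)\mapsto(\hat x,u-K\hat x)$. Assumption~\ref{as:gain} consists
of the feedback certificate, with $Y=KP$, and the terminal weight
required in~\cite[Theorem~3]{WA}.

Our proofs do not use controllability, persistency of excitation, or
the inclusion of the minimal invariant set in $\Zf$.

\end{document}
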